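# OPTIMAL CONTROL OF ELLIPTIC PDES WITH ROUGH MULTILEVEL RANDOM COEFFICIENTS AT SUBPOLYNOMIAL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mean-based optimal control problem for an elliptic PDE on the unit cube of dimension $d\ge2$, with a deterministic, unconstrained, distributed control and Gevrey data. The diffusion coefficient is a bounded, uniformly positive Gevrey function of a wavelet-type series with compactly supported, piecewise polynomial or refinable generators. The random variables in the series are independent, have known laws with exponential tails, and are identically distributed within each level. We construct a deterministic algorithm that computes the optimal value, and the optimal control at any given point, to accuracy $tol$ in $(n+L)^{Cn^{d/(d+1)}}$ exact arithmetic operations. Here $n=\log(1/tol)$, and $L$ is the number of levels that resolve the series to accuracy $tol^C$. If the amplitudes decay geometrically, however slowly, the work is $O(tol^{-\delta})$ for every $\delta>0$. For this class of fields, roughness and infinitely many parameters therefore impose no algebraic limit on the convergence rate.

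**Keywords.** optimization under uncertainty, rough random coefficients, multilevel expansions, complexity, nested dissection

**AMS subject classifications.** 49M41, 35R60, 65N30, 65Y20

## 1. Introduction

A control that must be chosen before the material properties are known is usually designed by minimizing an expected cost. Each gradient of this cost is an integral of PDE solutions over the random parameters. When the material varies on all length scales, this integral is infinite-dimensional, and each value of the integrand requires a very fine mesh.

Martin, Krumscheid and Nobile [16] gave a complete complexity analysis of such a problem. They chose Monte Carlo sampling in order to accommodate many parameters and rough coefficients. With an optimal solver and Finite Elements (FE) of degree $r$, their Stochastic Gradient methods need work $O(tol^{-2-d/(r+1)})$ when the solutions are sufficiently regular. We ask whether rough coefficients with infinitely many parameters really force a cost that is a power of $1/tol$.

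The methods with known complexity bounds fall mainly into two groups.

The first group uses *random sampling*. Multilevel estimators reduce the work to $O(tol^{-2})$ in favorable cases [18, 21]; see [5] for a recent risk-averse version.

The second group uses *parametric regularity*. Quadrature converges exponentially for a fixed number of parameters [16, Appendix A], and can be combined with stochastic iterations [17]. Quasi-Monte Carlo and sparse quadratures for the control problem are analyzed in [14, 19]. For wavelet-type series with amplitudes $2^{-\nu\ell}$ on level $\ell$, the known approximation and quadrature rates are algebraic and deteriorate with $\nu/d$ [2, 11]. The adaptive method of [4] computes the whole parametric state at any rate below $\nu/d$, for $\nu\le1$. Other approaches compress the expected solution operator [10] or solve moment equations perturbatively [6]. To our knowledge, none of these works gives a superalgebraic rate for a rough field.

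Our main contribution is such a rate (Theorem 3 and Corollary 1). Under Assumptions 1–3 below, for every $d\ge2$ and every $\nu>0$, the optimal value and any point value of the optimal control can be computed with work
$$\exp\big(C\,|\log tol|^{d/(d+1)}\log|\log tol|\big).$$
The fluctuations need not be small, and the scales need not be separated. We use more structure than sampling methods do: the domain is a cube, and the law of the field is known and invariant under the lattice translations of each level.

The algorithm never solves the PDE for a realization of the coefficient. We express the required expectations through the first $N\simeq|\log tol|$ Taylor coefficients of the exponential of a local functional. Each term of this expansion involves at most $N$ points of the domain. We show that any box can be cut so that only about $N^{1-1/d}$ variables of a given term cross the cut, *all levels taken together*. This leads to an exact nested dissection of the expectation.

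Several ingredients come from elsewhere. Cancelling a Gaussian determinant by anticommuting variables is the supersymmetry method [8, 9]. Inclusion–exclusion over rarely crossed hyperplanes was used by Zbarsky [22] to count self-avoiding walks on a lattice, and is the closest precedent for Section 5. Averaging over cut positions on all scales is familiar from Arora's work [1]. Multilevel preconditioning on meshes that are never assembled appears in [3], and coarse-grid iterations for control problems in [15].

Section 2 states the problem. Sections 3 and 4 reduce it to a finite algebraic computation, which Section 5 carries out. Section 6 treats the optimization and derives the complexity bounds, and Section 7 concludes.

## 2. Problem setting

Let $D=(0,1)^d$ with $d\ge2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$, and use $\|\cdot\|$ for operator norms as well. For $f\in L^2(D)$, let $y=Sf\in H^1_0(D)$ solve
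$$-\operatorname{div}(a\nabla y)=f\quad\text{in }D,$$
where
$$a=F(Z),\qquad Z(x)=\sum_{\ell\ge0}\sum_{k\in\mathbb Z^d}\sum_{i=1}^{i_*}\xi_{\ell,k,i}\,\psi_i(2^\ell x-k).\tag{1}$$
A *cell of level $j$* is a cube $2^{-j}(k+[0,1)^d)$ with $k\in\mathbb Z^d$.

**Assumption 1.** *There is a finite-dimensional space $\Pi$ of Hölder continuous functions on $[0,1]^d$ such that $\pi((\cdot+e)/2)\in\Pi$ for all $\pi\in\Pi$ and $e\in\{0,1\}^d$. Each $\psi_i$ has compact support, and on every cell of level 1 it is a rescaled element of $\Pi$.*

Haar functions, hat functions and spline wavelets satisfy this with a polynomial space $\Pi$. Continuous Daubechies wavelets satisfy it with $\Pi$ spanned by the pieces of the scaling function. The assumption implies that, on any cell of level $j$, the terms of (1) with $\ell<j$ add up to a rescaled element of $\Pi$.

**Assumption 2.** *The variables $\xi_{\ell,k,i}$ are independent, and their laws do not depend on $k$. There are $\sigma_\ell\in[0,1]$ with $\sum_\ell(\ell+1)\sigma_\ell<\infty$ and*
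$$\mathbb P(|\xi_{\ell,k,i}|>\sigma_\ell r)\le e^{1-r}\qquad\text{for all }r\ge0.$$

This covers variables bounded by $\sigma_\ell$ and centered Gaussian variables of variance $\sigma_\ell^2$. By a union bound, the expected supremum over $D$ of level $\ell$ of (1) is at most $C(\ell+1)\sigma_\ell$. Hence the series converges uniformly, almost surely. We define its *depth* by
$$L(\varepsilon)=\min\Big\{L\ge0:\ \sum_{\ell>L}(\ell+1)\sigma_\ell\le\varepsilon\Big\}.$$

### 2.1. Optimal Control Problem

Given a source $g$ and a target $z$, we minimize
$$J(u)=\tfrac12\mathbb E\|S(g+u)-z\|^2+\tfrac\alpha2\|u\|^2\qquad\text{over }u\in L^2(D).$$

**Assumption 3.** *We have $\alpha>0$ and $0<a_{\min}\le F\le a_{\max}$ on $\mathbb R$. For some $c_G,\gamma\ge1$ and all $k\ge0$, the derivatives of order $k$ of $F$ on $\mathbb R$, and of $g,z$ on $\overline D$, are bounded by $c_G^{k+1}(k!)^\gamma$.*

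A function that is analytic and positive on a compact interval has an extension of this kind. Uniformly elliptic affine models and exponentials of bounded fields are therefore included. The exponential of a Gaussian field is not.

Throughout, $C$ denotes constants that depend only on $d$, the generators and the constants in Assumption 3. *They do not depend on the laws or on $(\sigma_\ell)$.*

Put $H=\mathbb E[S^2]$ and $b=\mathbb E[S]z-Hg$. Since $S$ is self-adjoint, $\nabla J(u)=(\alpha+H)u-b$. The unique optimal control and the optimal value are
$$u^*=(\alpha+H)^{-1}b,\qquad J(u^*)=\tfrac12\langle g,Hg\rangle-\langle z,\mathbb E[S]g\rangle+\tfrac12\|z\|^2-\tfrac12\langle b,u^*\rangle.\tag{2}$$

**Lemma 1.** *There is $\beta>0$, depending only on $d$, $a_{\min}$ and $a_{\max}$, such that $\|u^*\|_{C^{0,\beta}(\overline D)}\le C$.*

*Proof.* Fix $q>\max\{2,d/2\}$. The De Giorgi–Nash–Moser estimates bound $S:L^q\to C^{0,\beta}(\overline D)$ in terms of the ellipticity constants [12, Theorems 8.16 and 8.29]. By Sobolev's embedding, $S$ also maps $L^2$ to $L^{q_0}$ for some $q_0>2$. By interpolation, $S$ lowers the reciprocal of any exponent in $[2,q]$ by a fixed amount. The same holds for $H$. We have $\|u^*\|\le C$ and $\|b\|_{C^{0,\beta}}\le C$, so finitely many applications of $u^*=\alpha^{-1}(b-Hu^*)$ give the claim. □

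### 2.2. Computational work

We count exact arithmetic operations, comparisons and table accesses. We also charge one unit for evaluating $F$, $g$, $z$ or an elementary function, and for a moment of a variable $\xi_{\ell,k,i}$ clipped to an interval. These moments are explicit for uniform, finitely valued and Gaussian laws. The depth is an input. So are the finitely many numbers that describe the generators and the refinement relations and center values of a basis of $\Pi$.

An *atom of order $p$* is a function $\pi\chi_Q$, where $Q\subset[0,1)^d$ is a cell of level at most $p$ and $\pi$ is a polynomial of degree at most $p$ in each variable.

## 3. Finite Element approximation in physical space

Let $V_K\subset H^1_0(D)$ be the space of continuous, piecewise multilinear functions on the cells of level $K$. This mesh will never be assembled. Cells of level $K+1$ are called *microcells*.

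Fix $0<\varepsilon\le e^{-2}$, and put $n=\log(1/\varepsilon)$ and $L=L(\varepsilon)$. Let $\widetilde Z$ be obtained from (1) by deleting the levels $\ell>L$ and clipping the remaining variables to $[-r_0,r_0]$, where $r_0=n+dL$. Given a polynomial $F_\sharp$, let $a^\sharp$ be equal, on each microcell, to the value of $F_\sharp(\widetilde Z)$ at its center. Let $S^\sharp:L^2(D)\to V_K$ be the Galerkin solution operator for $a^\sharp$.

**Lemma 2.** *A polynomial $F_\sharp$ of degree at most $(n+L)^C$ can be computed with work $(n+L)^C$ such that, for all $K\ge C(n+L)$,*
$$a_{\min}/2\le a^\sharp\le2a_{\max},\qquad \mathbb E\|S-S^\sharp\|\le C\varepsilon.$$

*Proof.* At most $C2^{dL}$ variables of level at most $L$ affect $D$. Therefore
$$\mathbb E\|Z-\widetilde Z\|_\infty\le C\varepsilon+C2^{dL}e^{-r_0}\le C\varepsilon,\qquad |\widetilde Z|\le R_0:=C(L+1)r_0.$$
Let $F_\sharp$ be the Chebyshev interpolant of $F$ of degree $p$ on $[-R_0,R_0]$. For $p\ge2k$, Jackson's theorem bounds its error by $C(CR_0k^\gamma/p)^k\log p$. Taking $k=\lceil C(n+L)\rceil$ and $p=\lceil CR_0k^\gamma\rceil$ with sufficiently large constants makes this at most $\min\{\varepsilon,a_{\min}/2\}$.

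Let $\kappa$ be a Hölder exponent of $\Pi$, and let $j=\lfloor K/2\rfloor$. On each cell of level $j$, the oscillation of $\widetilde Z$ is at most $Cr_02^{-\kappa(j-L)}\le\varepsilon$. Let $\widehat a$ be equal, on each such cell, to the value of $F(\widetilde Z)$ at its center. Then
$$\mathbb E\|a-\widehat a\|_\infty\le C\varepsilon,\qquad \|a^\sharp-\widehat a\|_\infty\le C\varepsilon.$$
Exact and Galerkin solution operators are Lipschitz functions of the coefficient in the supremum norm. It remains to bound the FE error for $\widehat a$.

Let $y$ be the solution for $\widehat a$ with source $f$. Meyers' estimate gives $\|\nabla y\|_{L^q}\le C\|f\|$ for some $q>2$ depending only on $D$ and the ellipticity constants [13]. Extend $\widehat a$ by reflection and mollify it at scale $2^{-3K/4}$. This changes it on a subset of $D$ of measure at most $C2^{-K/4}$. By Hölder's inequality, the solution $y'$ for the mollified coefficient satisfies
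$$\|\nabla(y-y')\|\le C2^{-(1/2-1/q)K/4}\|f\|.$$
The mollified coefficient has gradient at most $C2^{3K/4}$, and $D$ is convex. Hence $\|y'\|_{H^2}\le C\|\Delta y'\|\le C2^{3K/4}\|f\|$. The $H^1$-distance from $y'$ to $V_K$ is thus at most $C2^{-K/4}\|f\|$, and Céa's lemma completes the proof. □

## 4. Approximation in probability space

Let $S_1,\dots,S_m$ be taken from a family of independent copies of $S$, with repetitions allowed according to any prescribed pattern. We want to compute
$$\mathbb E\langle\varphi,S_m\cdots S_1f\rangle\tag{3}$$
for atoms $f$ and $\varphi$. By independence, the matrix elements of any product of the operators $H$ and $\mathbb E[S]$ have this form.

### 4.1. A power series

Fix an integer $\rho\ge1$ such that all generators are supported in $(-\rho,\rho)^d$. A *site* is a pair $\lambda=(\ell,k)$ with $0\le\ell\le K$ whose *patch*
$$U_\lambda=2^{-\ell}\big(k+(-\rho,\rho)^d\big)$$
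meets $D$. It is *active* if $2^{-\ell}k\in D$. Let $v_\lambda$ be $2^{\ell(d-2)/2}$ times the multilinear hat function of level $\ell$ at $2^{-\ell}k$.

In the nodal basis of $V_K$, let $A_0$ be the stiffness matrix of the Laplacian, $A_i$ that of $S_i^\sharp$, and $G$ the mass matrix. Let $\mathbf f$ and $\boldsymbol\varphi$ be the load vectors. Let the columns of $\Phi$ represent the active $v_\lambda$, and put $B=\Phi\Phi^T$. The optimality of the BPX preconditioner [7, 20] states that
$$c_-B^{-1}\le A_0\le c_+B^{-1},\tag{4}$$
with $c_\pm>0$ independent of $K$. Put $\tau=(2c_+a_{\max})^{-1}$ and
$$X_i(t)=\tau t\big((1-t)B^{-1}+\tau tA_i\big)^{-1},\qquad \Psi(t)=t\,\boldsymbol\varphi^TX_m(t)G\cdots GX_1(t)\mathbf f.$$
Then $\Psi(1)=\langle\varphi,S_m^\sharp\cdots S_1^\sharp f\rangle$. Let $\Psi_N$ be the Taylor polynomial of $\Psi$ of degree $N$ at $t=0$.

**Lemma 3.** *There is $r_1>1$, depending only on $d$ and $a_{\max}/a_{\min}$, such that every realization satisfies*
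$$|\Psi(1)-\Psi_N(1)|\le C^mr_1^{-N}\|f\|\|\varphi\|.$$

*Proof.* By (4), the matrix $R_i=I-\tau B^{1/2}A_iB^{1/2}$ satisfies $0\le R_i\le1-\vartheta$, where $\vartheta=c_-a_{\min}/(4c_+a_{\max})$. Moreover,
$$X_i(t)=\tau tB^{1/2}(I-tR_i)^{-1}B^{1/2}.$$
For $|t|\le r_1:=1+\vartheta/2$, the inverse in this formula has norm at most $2/\vartheta$. Poincaré's inequality and (4) give $\|B^{1/2}GB^{1/2}\|\le C$ and $|B^{1/2}\mathbf f|\le C\|f\|$, and likewise for $\varphi$. Thus $|\Psi|\le C^m\|f\|\|\varphi\|$ on this disc, and Cauchy's estimates apply. □

### 4.2. A local generating function

We attach $O(m)$ symbols to every site $\lambda$:

- a commuting symbol for each variable $\xi_{\lambda,i}$ of each independent copy of the field;
- commuting symbols $\eta_{\lambda,i},\bar\eta_{\lambda,i}$, for $1\le i\le m$;
- anticommuting symbols $\theta_{\lambda,i},\bar\theta_{\lambda,i}$, for $1\le i\le m$.

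We consider polynomials in these symbols and in three commuting scalars $t,e_1,e_2$, subject to $t^{N+1}=e_1^2=e_2^2=0$.

Define a linear functional on the polynomials in the symbols of $\lambda$ as the product of the following rules. The $\xi$ symbols are averaged over their clipped laws, and are set to zero on the deleted levels. If $\lambda$ is active, then for each $i$
$$\eta^k\bar\eta^{k'}\mapsto k!\,\delta_{kk'},\qquad 1\mapsto1,\quad\theta\mapsto0,\quad\bar\theta\mapsto0,\quad\bar\theta\theta\mapsto-1.$$
If $\lambda$ is inactive, these four kinds of symbols are set to zero.

Let $\mathcal E_\lambda$ apply this functional and leave all other symbols unchanged. The functional vanishes on odd elements. Hence the maps $\mathcal E_\lambda$ are commuting projections, and a factor containing no symbol of $\lambda$ can be taken out of $\mathcal E_\lambda$. Put $\mathcal E=\prod_\lambda\mathcal E_\lambda$.

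Introduce the fields $\eta_i=\sum_\lambda\eta_{\lambda,i}v_\lambda$, and similarly $\bar\eta_i$, $\theta_i$ and $\bar\theta_i$. Regard the coefficient $a_i^\sharp$ of $S_i^\sharp$ as a polynomial in the $\xi$ symbols. Put $s=\tau t/(1-t)$. For a union $\Omega$ of microcells, define
$$\mathcal L(\Omega)=\int_\Omega\Big[-s\sum_{i=1}^ma_i^\sharp\big(\nabla\bar\eta_i\cdot\nabla\eta_i+\nabla\bar\theta_i\cdot\nabla\theta_i\big)+s\sum_{i=2}^m\bar\eta_i\eta_{i-1}+se_1f\bar\eta_1+te_2\varphi\eta_m\Big]dx.\tag{5}$$
This polynomial is additive in $\Omega$ and divisible by $t$. It is even, so it commutes with every polynomial.

**Lemma 4.** *The coefficient of $e_1e_2$ in $\mathcal E\exp\mathcal L(D)$ is $\mathbb E[\Psi_N(t)]$.*

*Proof.* Fix the $\xi$ symbols. The rule for $\eta$ is integration against the standard complex Gaussian law. For a matrix $\mathbf M$ and vectors $\mathbf u,\mathbf v$ that are divisible by $t$, it gives
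$$\exp(\bar\eta^T\mathbf M\eta+\bar\eta^T\mathbf u+\mathbf v^T\eta)\ \mapsto\ \det(I-\mathbf M)^{-1}\exp\big(\mathbf v^T(I-\mathbf M)^{-1}\mathbf u\big).$$
In $\exp(\bar\theta^T\mathbf M'\theta)$, the coefficient of a product of pairs $\bar\theta\theta$ is the corresponding principal minor of $\mathbf M'$. The rule for $\theta$ therefore maps this exponential to $\det(I-\mathbf M')$.

In (5), $\mathbf M'$ is block diagonal with blocks $-s\Phi^TA_i\Phi$. The matrix $\mathbf M$ has the same diagonal blocks, and has the blocks $s\Phi^TG\Phi$ just below them. The two determinants cancel. Forward substitution in $I-\mathbf M$, together with
$$s\Phi(I+s\Phi^TA_i\Phi)^{-1}\Phi^T=s(I+sBA_i)^{-1}B=X_i(t),$$
identifies the coefficient of $e_1e_2$ as $\Psi_N(t)$. Averaging over $\xi$ gives the claim. □

## 5. Evaluation of the expectation by nested dissection

In this section $p\ge2$ bounds the degree of $F_\sharp$ and the degrees of the atoms $f,\varphi$ in each variable. The cells of these atoms have level at most $K$. We assume $N\ge\max\{2,m^2\}$ and put
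$$\Theta=m^{1/d}N^{1-1/d}.$$

**Theorem 1.** *The polynomial $\mathcal E\exp\mathcal L(D)$ can be computed exactly with work $(K+2)(Np)^{C\Theta}$.*

We only use monomials whose degree in the symbols is at most $p+2$ times their degree in $t$. Their span contains (5), and is closed under multiplication, linear substitutions and the maps $\mathcal E_\lambda$. All degrees are therefore at most $(p+2)N$.

### 5.1. Boxes and their tables

Choose integers $i_0\le i_1$ by
$$i_0=\lceil d^{-1}\log_2(N/m)\rceil,\qquad i_1=\lceil\log_2(64\rho N)\rceil,$$
and put $h_j=2^{-\min\{j+i_1,K+1\}}$.

A *box of level $j$*, for $0\le j\le K+1$, is an open axis-parallel box $\Omega\subset D$ with corners in $h_j\mathbb Z^d$ and longest side $R\in(2^{-j-1},2^{-j}]$. Its *walls* are the hyperplanes containing those faces of $\Omega$ that do not lie in $\partial D$.

A site is *inner* to $\Omega$ if $U_\lambda\cap D\subset\Omega$. Inner sites have level at least $j$. A site whose patch meets $\Omega$ is inner exactly when its patch meets no wall.

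We first compress the coarse levels. The box meets at most $2^d$ cells of level $j$. On each of these, the terms of level $\ell<j$ of a field add up to a rescaled element of a fixed finite-dimensional space. This space is $\Pi$ for the copies of $\widetilde Z$, and consists of the multilinear polynomials for the other fields. Replace the coordinates of these sums by new symbols of the same parity, called *coarse symbols*. There are $O(m)$ of them.

The *symbols of $\Omega$* are its coarse symbols and the symbols of the sites of level at least $j$ whose patches meet $\Omega$. Writing $\mathcal L(\Omega)$ in these symbols, define
$$T(\Omega)=\Big(\prod_{\lambda\text{ inner to }\Omega}\mathcal E_\lambda\Big)\exp\mathcal L(\Omega).$$

A site symbol *meets* a hyperplane if its patch does. Coarse symbols meet no hyperplane. On a single microcell, each monomial of (5) contains at most $c_1=2+i_*(2\rho)^d$ distinct site symbols of any one level. Put
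$$N_0=64\rho c_1N2^{-i_0}\le C\Theta.$$
A monomial is *$j$-light* at an axis-parallel hyperplane $\Gamma$ if, among its symbols that meet $\Gamma$,

- none has level at least $j+i_1$, and
- at most $N_0$ distinct ones have level at least $j+i_0$.

Otherwise it is *$j$-heavy* at $\Gamma$. Nonzero multiples of a heavy monomial are heavy. If $j'\ge j$, then a $j'$-heavy monomial is $j$-heavy.

The *table* $\widehat T(\Omega)$ is obtained from $T(\Omega)$ by deleting the monomials that are $j$-heavy at some wall. The box $D$ has no walls, and all sites are inner to it. Setting its coarse symbols to zero in $\widehat T(D)$ therefore gives $\mathcal E\exp\mathcal L(D)$.

**Lemma 5.** *Fix a box of level $j$ and at most $2d+2$ axis-parallel hyperplanes. Consider the monomials in the symbols of the box that are $j$-light at each hyperplane, and in which every site symbol meets one of the hyperplanes. There are at most $(Np)^{C\Theta}$ of them.*

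*Proof.* At most $Cm2^{i(d-1)}$ symbols of level $j+i$ meet a given hyperplane. Since $d\ge2$, such a monomial contains at most
$$C\big(m+m2^{i_0(d-1)}+N_0\big)\le C\Theta$$
distinct symbols. They are coarse or have level below $j+i_1$, so they come from a set of at most $Cm2^{di_1}\le N^C$ symbols. Each exponent is at most $(p+2)N$. □

### 5.2. Existence of a light cut

Let $\Omega$ have level $j\le K$, and write $h=h_j$. Its *cuts* $\Gamma_1,\dots,\Gamma_M$ are the hyperplanes of the grid $h\mathbb Z^d$ that meet $\Omega$ and are orthogonal to a fixed longest side. We number them from left to right. Since $R\ge2h$, we have $R/(2h)\le M\le2^{i_1}$.

**Lemma 6.** *Every monomial of $\exp\mathcal L(\Omega)$ is $j$-light at some cut.*

*Proof.* Since $t$ divides $\mathcal L$, the monomial is a product of at most $N$ factors, each coming from one microcell. Each factor has at most $c_1$ distinct site symbols per level, and their patches contain the center of that microcell.

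A patch of level $\ell<j+i_1$ meets at most $2\rho2^{-\ell}/h$ cuts. This is a fraction at most $8\rho2^{j-\ell}$ of all cuts. On average over the cuts, the number of distinct symbols with $j+i_0\le\ell<j+i_1$ that meet the cut is thus at most
$$\sum_{i\ge i_0}8\rho c_1N2^{-i}=N_0/4.$$
This number exceeds $N_0$ for at most a quarter of the cuts.

Sites of level at least $j+i_1$ exist only if $h=2^{-j-i_1}$. In that case $M\ge2^{i_1-2}\ge16\rho N$. For each factor, the patches of *all* these levels lie in one open slab of width $4\rho h$, which contains at most $4\rho$ cuts. Together the factors exclude at most $4\rho N\le M/4$ further cuts. Every remaining cut is light. □

### 5.3. The recursion

The light cut depends on the monomial. We count each monomial once, at its first light cut.

Let $\Gamma_0$ and $\Gamma_{M+1}$ contain the two end faces of $\Omega$. For $0\le b<a\le M+1$, let $\Omega_{ba}$ be the part of $\Omega$ between $\Gamma_b$ and $\Gamma_a$. It is a box of some level $j'\in[j,j+i_1]$.

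**Lemma 7.** *The table of $\Omega$ can be computed from the tables of the boxes $\Omega_{ba}\ne\Omega$ with work $(Np)^{C\Theta}$.*

*Proof.* All polynomials are written in the symbols of $\Omega$. Let $\mathcal E_{ba}$ be the product of the $\mathcal E_\lambda$ over the sites inner to $\Omega_{ba}$, and put $T_{ba}=\mathcal E_{ba}\exp\mathcal L(\Omega_{ba})$.

*Step 1: exact identities.* Let $\mathsf P_a$ delete the monomials that are $j$-heavy at $\Gamma_a$. These projections commute with one another. Also, $\mathsf P_a$ commutes with $\mathcal E_\lambda$ whenever $U_\lambda$ does not meet $\Gamma_a$. The projection onto the monomials whose first light cut is $\Gamma_a$ is
$$\mathsf F_a=\mathsf P_a\prod_{1\le b<a}(I-\mathsf P_b)=\mathsf P_a\Big(I-\sum_{1\le b<a}\mathsf F_b\Big).$$
For $1\le a\le M$, define the linear map
$$W_a(\mu)=\mathcal E_{0a}\mathsf F_a\big(e^{\mathcal L(\Omega_{0a})}\mu\big).$$
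We claim that, if all symbols of the monomial $\mu$ meet $\Gamma_a$, then
$$W_a(\mu)=\mathsf P_a\Big[T_{0a}\mu-\sum_{1\le b<a}\mathcal E_{0a}W_b(T_{ba}\mu)\Big].\tag{6}$$
Indeed, $\mathcal E_{0a}$ commutes with $\mathsf P_a$ and does not act on $\mu$, which gives the first term. For the term with index $b$, write
$$e^{\mathcal L(\Omega_{0a})}=e^{\mathcal L(\Omega_{0b})}e^{\mathcal L(\Omega_{ba})},\qquad\mathcal E_{0a}=\mathcal E_{0a}\mathcal E_{0b}\mathcal E_{ba}.$$
The symbols of sites inner to $\Omega_{ba}$ meet none of $\Gamma_1,\dots,\Gamma_b$. They occur neither in $\mathcal L(\Omega_{0b})$ nor in $\mu$. Hence $\mathcal E_{ba}$ passes through $\mathsf F_b$ and these two factors, and (6) follows.

By Lemma 6, $\sum_b\mathsf F_b$ leaves $\exp\mathcal L(\Omega)$ unchanged. The same argument then gives
$$T(\Omega)=\sum_{b=1}^M\mathcal E_{0,M+1}W_b(T_{b,M+1}).\tag{7}$$

*Step 2: the recursion is closed.* Take a monomial in an argument of $W_b$ in (6) or (7). Write it as $\pm\mu'\mu''$, where $\mu'$ collects the powers of $t,e_1,e_2$ and the symbols meeting $\Gamma_b$. Every patch involved has points to the right of $\Gamma_b$. By convexity, the patches in $\mu''$ lie entirely to its right. Therefore
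$$W_b(\mu'\mu'')=W_b(\mu')\mu''.$$
Moreover, $W_b(\mu')=0$ if $\mu'$ is $j$-heavy at $\Gamma_b$. It thus suffices to store $W_b$ on the light monomials all of whose symbols meet $\Gamma_b$.

*Step 3: the tables suffice.* Let $\mathfrak I$ be the span of the monomials that are $j$-heavy at a wall of $\Omega$. It is preserved by multiplication, by every $\mathsf P_a$, and by $\mathcal E_\lambda$ for $\lambda$ inner to $\Omega$. We only need (7) modulo $\mathfrak I$, so such monomials may be discarded at any stage.

Let $\Omega_{ba}$ have level $j'$. By the refinement relations, its coarse symbols are linear combinations of the coarse symbols of $\Omega$ and of site symbols of levels $j,\dots,j'-1$. Substituting these combinations in $T(\Omega_{ba})$ gives $T_{ba}$. The substitution fixes all site symbols of level at least $j'$.

Consequently, if we use $\widehat T(\Omega_{ba})$ instead, we omit only monomials that are $j$-heavy at a wall of $\Omega_{ba}$. There are three cases.

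- The wall is a wall of $\Omega$. Then the contribution lies in $\mathfrak I$.
- The wall is the cut $\Gamma_b$. Then $W_b$ annihilates the contribution.
- The wall is the cut $\Gamma_a$. Neither $W_b$ nor $\mathcal E_{0a}$ removes a symbol meeting $\Gamma_a$, so $\mathsf P_a$ annihilates the contribution.

Thus the tables determine (6) and (7) modulo $\mathfrak I$.

*Step 4: work.* Modulo $\mathfrak I$, each stored value $W_a(\mu)$ is light at $\Gamma_a$ and at the walls of $\Omega$. Each of its site symbols meets one of these hyperplanes. Lemma 5 therefore bounds the size of each table, the size of each stored value, and the number of stored arguments by $(Np)^{C\Theta}$.

The linear combinations in Step 3 involve $O(m(j'-j+1))=O(m\log N)$ symbols in total. Since $m^2\le N$, we have $\Theta\ge mN^{1/4}$. Expanding a substitution therefore also costs $(Np)^{C\Theta}$. Each term of (6) and (7) requires a bounded number of products and linear maps on lists of this size, and $M\le CN$. □

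### 5.4. Complexity of the expectation

*Proof of Theorem 1.* We show that only few distinct tables are needed on each level.

Write $f=\pi_f\chi_{Q_f}$ and $\varphi=\pi_\varphi\chi_{Q_\varphi}$. The coefficients of $e_1$, $e_2$ and $e_1e_2$ in a table are respectively linear in $f$, linear in $\varphi$, and bilinear. The remaining part depends on neither. It thus suffices to tabulate the cases in which $\pi_f$ and $\pi_\varphi$ are monomials in coordinates centered at the lower corner of the box. Passing to a smaller box requires only binomial expansions.

Assign to such a problem a *key*, consisting of:

1. the level $j$, and the box up to translations in $2^{-j}\mathbb Z^d$;
2. the set of faces of $D$ that the box touches;
3. the exponents of the two monomials;
4. the restrictions of $\chi_{Q_f}$ and $\chi_{Q_\varphi}$ to the cells of level $j$ meeting the box, in coordinates relative to the box.

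For a given level, items 1–3 have at most $2^{2di_1}4^d(p+1)^{2d}$ values. Given item 1, item 4 has boundedly many. Indeed, each restriction is either the indicator of a union of these at most $2^d$ cells, or the indicator of a subcell at a fixed position within one of them. There are thus at most $(K+2)(Np)^C$ keys.

Problems with the same key have the same table, up to renaming symbols. A translation in $2^{-j}\mathbb Z^d$ preserves the lattices of all levels $\ell\ge j$, and by Assumption 2 it preserves their laws. It also preserves which inner sites are active. In a direction in which the box touches $\partial D$, the translation is zero. In every other direction, the node of an inner site has its coordinate in $(0,1)$.

A box of level $K+1$ is a microcell. Its table is the exponential of an explicit polynomial in $O(m)$ coarse symbols, and costs $(Np)^{Cm}$. Lemma 7 reduces every other box to strictly smaller ones. Algorithm 1, started at $D$, therefore terminates and treats each key once. □

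**Algorithm 1: table of a box $\Omega$.**

```
if the key has been treated: return the stored table
if Ω is a microcell: expand exp L(Ω)
else
    obtain the tables of all Ω_ba ≠ Ω recursively
    rewrite them in the symbols of Ω
    for a = 1,...,M: compute W_a on its light arguments by (6)
    evaluate (7)
    (discard throughout the monomials heavy at a wall of Ω)
store and return the result
```

**Theorem 2.** *Let Assumptions 1–3 hold. Let $0<\varepsilon\le e^{-2}$, $n=\log(1/\varepsilon)$ and $1\le m\le\sqrt n$. For atoms $f,\varphi$ of order $p$, the number (3) can be computed deterministically with error at most $\varepsilon\|f\|\|\varphi\|$ and work*
$$\big(n+p+L(\varepsilon^C)\big)^{C\,m^{1/d}n^{1-1/d}}.$$

*Proof.* Apply Lemma 2 with accuracy $\varepsilon^{C_1}$, taking the least admissible $K\ge p$. A telescoping sum and Lemma 3 show that $\mathbb E[\Psi_N(1)]$ differs from (3) by at most
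$$C^m\big(\varepsilon^{C_1}+r_1^{-N}\big)\|f\|\|\varphi\|.$$
Since $m\le n$, this meets the tolerance for $N=\lceil C_2n\rceil$ and sufficiently large constants $C_1,C_2$. Lemma 4 and Theorem 1 compute $\mathbb E[\Psi_N(1)]$ within the stated work. □

In particular, for $m=1$ and $d=2$, these functionals of the expected state cost $\exp(O(\sqrt n\log n))$ whenever $p$ and the depth are polynomial in $n$.

## 6. Preconditioned gradient method

The usual analysis of steepest descent requires $O(n)$ iterations. This would produce products (3) with $m\simeq n$ factors, which is too many for Theorem 2. We shorten the iteration with a coarse-grid preconditioner.

Let $V:\mathbb R^{n_c}\to L^2(D)$, with $n_c=2^{dj_0}$, be the isometry whose columns are the normalized indicators of the cells of level $j_0$. Let $\widehat H$ be a symmetric matrix with $\|\widehat H-V^*HV\|\le2^{-j_0}$, and put $\widetilde H=V\widehat HV^*$. Starting from $u_0=0$, consider
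$$u_{l+1}=u_l-(\alpha+\widetilde H)^{-1}\nabla J(u_l).\tag{8}$$

**Lemma 8.** *For $j_0\ge C$, we have $\|(\alpha+\widetilde H)^{-1}\|\le2/\alpha$ and*
$$\|u_l-u^*\|\le(C2^{-j_0})^l\|u^*\|.$$

*Proof.* The operator $H$ is self-adjoint and maps $L^2$ boundedly into $H^1$. Poincaré's inequality on cells gives
$$\|H-\widetilde H\|\le2\|(I-VV^*)H\|+2^{-j_0}\le C2^{-j_0}.$$
Since $H\ge0$, the first claim follows. The second follows from
$$u_{l+1}-u^*=(\alpha+\widetilde H)^{-1}(\widetilde H-H)(u_l-u^*).\qquad\square$$

We can now prove the main result.

**Theorem 3.** *Let Assumptions 1–3 hold, let $0<tol\le e^{-2}$, and put $n=\log(1/tol)$. Each of the following can be computed deterministically with error at most $tol$:*

1. *the optimal value $J(u^*)$;*
2. *the value $u^*(x)$ at any given $x\in\overline D$;*
3. *the number $\langle\varphi,u^*\rangle$ for any atom $\varphi$ of order at most $n$ with $\|\varphi\|=1$.*

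*The work is bounded by*
$$W\le\big(n+L(tol^C)\big)^{C\,n^{d/(d+1)}}.\tag{9}$$

*Proof.* Replacing $tol$ by a fixed power of it only changes $C$ in (9). It therefore suffices to reach an error $C\,tol$. We begin with items 1 and 3.

Replace $g$ and $z$ by tensor Chebyshev interpolants of degree $n^C$ with uniform error at most $tol$. These exist by Assumption 3 and Jackson's theorem, and they are atoms. By (2), this changes $u^*$ in $L^2$, and $J(u^*)$, by at most $C\,tol$. Choose
$$k=\lceil n^{1/(d+1)}\rceil,\qquad j_0=\lceil C_3n/k\rceil,$$
with $C_3$ so large that Lemma 8 gives $\|u_k-u^*\|\le C\,tol$. Then $n_c\le\exp(Cn^{d/(d+1)})$.

We do not form the iterates. Let $\mathcal V$ consist of $\varphi$, $b$ and the columns of $V$. We track only the numbers
$$\langle v,H^iu_l\rangle,\qquad v\in\mathcal V,\quad0\le i\le k-l.$$
Put $w_l=b-\alpha u_l-Hu_l$ and $\widehat C=(\alpha+\widehat H)^{-1}-\alpha^{-1}I$. Since $(\alpha+\widetilde H)^{-1}=\alpha^{-1}I+V\widehat CV^*$, iteration (8) gives
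$$\langle v,H^iu_{l+1}\rangle=\alpha^{-1}\big(\langle v,H^ib\rangle-\langle v,H^{i+1}u_l\rangle\big)+(V^*H^iv)^T\widehat C\,V^*w_l.\tag{10}$$

This recursion is closed once $\widehat H$ and the numbers $\langle v,H^iv'\rangle$, for $v,v'\in\mathcal V$ and $i\le k$, are known. Each of these numbers is either an explicit integral of two atoms, or a sum of at most four quantities (3) with $m\le2k+4$. The same holds for the entries of $V^*HV$ and for the first three terms of $J(u^*)$ in (2).

All exact quantities in (10) are bounded by $C^k$. As long as the errors remain below one, each step increases the largest error, including that of the inputs, by a factor of at most $C^kn_c^2$. The total amplification is at most
$$(C^kn_c^2)^k\le e^{Cn}.$$
It therefore suffices to apply Theorem 2 with $\varepsilon=tol^{C_4}$. For large $C_4$, its condition $m^2\le\log(1/\varepsilon)$ holds, and
$$m^{1/d}\big(\log(1/\varepsilon)\big)^{1-1/d}\le Cn^{d/(d+1)}.$$
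There are $O(kn_c^2)$ such applications. Computing $\widehat C$ and running (10) costs $O(k^2n_c^3)$. We obtain $\langle\varphi,u_k\rangle$ and $\langle b,u_k\rangle$ within the work (9), which proves items 1 and 3.

For item 2, choose a cell $Q$ of level $\lceil Cn\rceil$ in $[0,1)^d$ with $x\in\overline Q$. By Lemma 1, the mean of $u^*$ over $Q$ is within $tol$ of $u^*(x)$. This mean equals $|Q|^{-1/2}\langle\varphi,u^*\rangle$ with $\varphi=|Q|^{-1/2}\chi_Q$. Since $|Q|\ge tol^C$, item 3 applied with a fixed power of $tol$ completes the proof. □

**Corollary 1.** *Let Assumptions 1–3 hold, and suppose that $\sigma_\ell=O(2^{-\nu\ell})$ for some $\nu>0$. Then each quantity in Theorem 3 can be computed with work*
$$\exp\big(O(|\log tol|^{d/(d+1)}\log|\log tol|)\big),$$
*which is $O(tol^{-\delta})$ for every $\delta>0$. If in addition $u^*\in H^{r+1}(D)$ for an integer $r\ge0$, then all coefficients of a piecewise polynomial $\widetilde u$ with $\|\widetilde u-u^*\|\le tol$ can be computed with work $O(tol^{-d/(r+1)-\delta})$.*

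*Proof.* Here $L(tol^C)=O(|\log tol|)$, which gives the first claim. For the second, project $u^*$ onto the discontinuous piecewise polynomials of degree $r$ on a dyadic mesh of width $h\simeq tol^{1/(r+1)}$. This space has an orthonormal basis of $O(h^{-d})$ atoms. Compute each coefficient by Theorem 3, with a sufficiently high fixed power of $tol$ as the tolerance. □

The regularity of the adjoint state assumed in [16] implies $u^*\in H^{r+1}(D)$. Table 1 compares the bounds when the hypotheses of all the listed results hold, with optimal linear solvers.

| Method | Output | Work |
|---|---|---|
| Stochastic Gradient [16] | control on a mesh | $tol^{-2-d/(r+1)}$ |
| Multilevel Stochastic Gradient [18] | control on a mesh | $tol^{-2}$ at best |
| Corollary 1 | control on a mesh | $tol^{-d/(r+1)-o(1)}$ |
| Corollary 1 | point value or optimal value | $tol^{-o(1)}$ |

Table 1. Work needed to reach the tolerance $tol$.

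**Remark 1.** The constant in (9) does not depend on the amplitudes. For example, one may take $\sigma_\ell=1$ for all $\ell\le L$ and $\sigma_\ell=0$ otherwise. The field then has fluctuations of order one on every scale down to $2^{-L}$. The work remains subpolynomial as long as $L$ is bounded by a power of $|\log tol|$.

## 7. Conclusions

For uniformly elliptic coefficients of the form (1) on a cube, with Gevrey data and geometrically decaying amplitudes, the optimal value and point values of the optimal control can be computed faster than any algebraic rate. This holds in every dimension $d\ge2$, however slow the geometric decay. Roughness enters the bound (9) only through the number of levels.

The result is asymptotic. The constants are large, rounding errors have not been analyzed, and we claim no advantage over sampling at practical tolerances. We have not shown that the exponent $d/(d+1)$ is optimal. The proof uses uniform ellipticity in Lemmas 1–3 and a linear optimality condition in Section 6, so it does not cover lognormal coefficients, control constraints or nonlinear risk measures.
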